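\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\brk}{\operatorname{\underline{rank}}}
\DeclareMathOperator{\Ima}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On tensor rank, border rank\\ and the size of commuting extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koiran showed that the slices of an $n\times n\times p$ tensor of rank $r$ are the top-left corners of commuting diagonalizable matrices of size $r+n$. Over any infinite field, we replace the additive term $n$ by the largest $t\leq n$ such that $\binom t2\leq n^2-r$. This is smaller than $n$ when $r>\binom{n+1}2$, and for all $n$ and $r$ the resulting size is within~1 of the worst case. Over $\rr$ and $\cc$ the same size can be achieved while increasing the norm of each linear combination of the slices by a factor of at most $2+\varepsilon$. No smaller universal constant can replace~2.

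Over $\cc$ we go further in two directions. For a generic sum of $r\leq n^2$ rank-one tensors, size $r+n-\lfloor\sqrt r\rfloor$ suffices, and it is the exact minimum if $p\geq r$. For any tensor of {\em border} rank $\rho\geq1$, an explicit commuting extension of size $\max(2n,\rho+n-\lfloor\sqrt{\rho-1}\rfloor)$ is a limit of commuting diagonalizable tuples.
\end{abstract}

\section{Introduction}

This paper is about a theorem of Koiran~\cite{koiran20}, which grew out of Strassen's lower bound on tensor rank~\cite{strassen83}. We need some terminology to state it. Let $A=(A_1,\ldots,A_p)$ be a tuple of matrices in $M_n(K)$. Throughout, $T$ denotes the tensor of format $n\times n\times p$ with slices $A_1,\ldots,A_p$, and its rank is taken over the field $K$. An {\em extension} of $A$ of size $N\geq n$ is a tuple $(Z_1,\ldots,Z_p)$ in $M_N(K)$ such that each $A_k$ is the top-left corner of $Z_k$. It is {\em commuting} if the $Z_k$ pairwise commute, and {\em diagonalizable} if each $Z_k$ is diagonalizable over $K$. We write $s(A)$ for the smallest size of a diagonalizable commuting extension.

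\begin{theorem}[Koiran] \label{th:koiran}
If $K$ is a subfield of $\cc$, then $\rk(T)\leq s(A)\leq\rk(T)+n$.
\end{theorem}

Lower bounds on tensor rank can therefore be obtained by ruling out small extensions. Two questions arise. The first concerns the additive term $n$. It is needed for some tuples~\cite[Section~7]{koiran25}, but what is its correct value as a function of $n$ and of the rank? The second concerns the entries of the extension. In~\cite{koiran20} they come from a rank decomposition, and no bound on them in terms of $A$ is given. Such a bound is what one needs in order to take limits and pass from rank to border rank.

Our main theorem addresses both questions. The rank of $T$ is at most $n^2$. For $0\leq r\leq n^2$, let $\tau(n,r)$ be the largest integer $t\leq n$ with $\binom t2\leq n^2-r$, that is,
$$\tau(n,r)=\min\left(n,\left\lfloor\frac{1+\sqrt{8(n^2-r)+1}}{2}\right\rfloor\right).$$
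For $z\in K^p$ we write $A(z)=\sum_k z_kA_k$, and similarly for other tuples. Over $\rr$ and $\cc$, $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm.

\begin{theorem} \label{th:main}
Let $K$ be an infinite field, let $A\in M_n(K)^p$ and let $r=\rk(T)$.
\begin{itemize}
\item[(i)] $A$ has a diagonalizable commuting extension $Z$ of size $r+\tau(n,r)$.
\item[(ii)] If $K=\rr$ or $K=\cc$, then for every $\varepsilon>0$ this extension can be chosen so that $\|Z(z)\|\leq(2+\varepsilon)\|A(z)\|$ for all $z\in K^p$.
\end{itemize}
\end{theorem}

The term $\tau(n,r)$ equals $n$ up to $r=\binom{n+1}2$ and then decreases to~1. Part~(ii) strengthens Theorem~\ref{th:koiran} for every positive value of the rank.

\subsection{Results and methods} \label{sec:results}

There is very little room for improvement in Theorem~\ref{th:main}. No smaller universal constant can replace 2, even if one allows any size and drops diagonalizability (Proposition~\ref{prop:two}). As for the size, we have the following result.

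\begin{theorem} \label{th:worst}
Let $K$ be infinite and $0\leq r\leq n^2$. Let $S(n,r)$ be the maximum of $s(A)$ over all tuples in $M_n(K)$, of any length, with $\rk(T)=r$.
\begin{itemize}
\item[(i)] If $r\leq\binom n2$, then $S(n,r)=r+n$.
\item[(ii)] If $\binom n2<r\leq\binom{n+1}2$, then $S(n,r)=r+n-1$.
\item[(iii)] If $r>\binom{n+1}2$, then $r+\tau(n,r)-1\leq S(n,r)\leq r+\tau(n,r)$.
\end{itemize}
\end{theorem}

We have not closed the gap of 1 in (iii). For generic complex decompositions the additive term is less than $n$ for every $r\geq1$, and we find its exact value when there are enough slices.

\begin{theorem} \label{th:generic}
Let $1\leq r\leq n^2$. There is a nonempty Zariski open set of families $(u_1,\ldots,u_r,v_1,\ldots,v_r)$ of vectors of $\cc^n$ with the following property. For all $p$ and all $w_1,\ldots,w_r\in\cc^p$, the slices of $T=\sum_{i=1}^r u_i\otimes v_i\otimes w_i$ satisfy
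$$s(A)\leq r+n-\lfloor\sqrt r\rfloor.$$
If the $w_i$ are linearly independent, then $\rk(T)=r$ and equality holds.
\end{theorem}

Our last theorem is about the border rank $\brk(T)$, the least $\rho$ such that $T$ is a limit of tensors of rank at most $\rho$. A tuple of complex matrices is {\em approximately simultaneously diagonalizable} (ASD) if it is a limit of commuting tuples of diagonalizable matrices. Such a tuple commutes. For $N\geq2n$, let $E^{(N)}(A)$ be the tuple of matrices
\begin{equation} \label{eq:explicit}
\begin{pmatrix}A_k&-A_k&0\\A_k&-A_k&0\\0&0&0_{N-2n}\end{pmatrix},\qquad k=1,\ldots,p.
\end{equation}
For $N=2n$ this extension is due to Zuiddam. It is used in~\cite{koiran20} to show that commutativity alone cannot force a size larger than $2n$. It turns out that the same matrices, padded with zeros, detect large border rank.

\begin{theorem} \label{th:border}
Let $A\in M_n(\cc)^p$ be nonzero and let $\rho=\brk(T)$.
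\begin{itemize}
\item[(i)] $A$ has an ASD extension of size $\rho+n$, and none of size less than $\rho$.
\item[(ii)] $E^{(N)}(A)$ is ASD for every $N\geq\max(2n,\ \rho+n-\lfloor\sqrt{\rho-1}\rfloor)$.
\end{itemize}
\end{theorem}

To prove a lower bound with Theorem~\ref{th:koiran}, one must exclude all extensions of a given size. With Theorem~\ref{th:border} there is a single tuple to examine: if $E^{(N)}(A)$ is not ASD then $\brk(T)>N-n$, and if it is ASD then $\brk(T)\leq N$. We do not claim that the size in (ii) is optimal, and we do not prove new lower bounds for explicit tensors.

Let us describe the proofs. A decomposition of $T$ gives rank-one matrices $X_1,\ldots,X_r$ whose span contains the slices. An extension of size $r+t$ exists as soon as $I_n-\sum\lambda_iX_i$ has rank at most $t$ for some scalars $\lambda_i$ that are {\em all nonzero}. For Theorem~\ref{th:main} we construct a linear space of matrices of rank at most $\tau(n,r)$ which spans $M_n(K)$ together with the $X_i$, even after any one $X_i$ is deleted. This yields a line of solutions along which all the $\lambda_i$ tend to infinity. Far out on this line the eigenvalues of the extension are small, and a suitable inner product gives the norm bound. For Theorems~\ref{th:generic} and~\ref{th:border}(ii) the $X_i$ can be taken generic, and the $\lambda_i$ come from the implicit function theorem.

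\subsection{Connection to earlier results}

Commuting extensions were introduced under this name in~\cite{degani05}, and their uniqueness and computation are studied in~\cite{koiran24}. After~\cite{koiran20}, the work closest to ours is~\cite{koiran25}. When the span of the slices contains an invertible matrix, Theorem~4 of that paper expresses $\rk(T)$, over an infinite field, as the minimum of $s(M^{-1}A_1,\ldots,M^{-1}A_p)$ over the invertible $M$ in the span. That result changes the tuple, whereas we extend the given one. Section~7 of the same paper uses a construction of Shitov to obtain tuples with $A_kA_l=0$ that attain the upper bound of Theorem~\ref{th:koiran}. The existence of such extremal tuples is therefore not new.

Ganesh, Koiran and Oliveira~\cite{gko26} characterize border rank through commuting extensions. Their methods involve inverting a matrix, and they single out the closedness of certain projections as a difficulty. Theorem~\ref{th:border} has no invertibility assumption and names the extension. Jagie{\l}{\l}a and Jelisiejew~\cite{jj26} describe border rank through restrictions of concise tensors of minimal border rank. The slices of those larger tensors need not span an invertible matrix, so they do not directly give commuting matrices.

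Several ingredients are borrowed. An affine subspace of $M_n(K)$ whose elements all have rank at least $t$ has codimension at least $\binom{t+1}2$. This is due to Meshulam~\cite{meshulam89} for $\rr$ and algebraically closed fields, and to de Seguins Pazzis~\cite{pazzis11} in general. It explains the shape of $\tau(n,r)$, but it does not provide nonzero coefficients. Our Lemma~\ref{lem:compression} refines it over infinite fields, by an elementary form of the theory of generic initial ideals~\cite[Section~15.9]{eisenbud95}. The device of cancelling a low-rank combination of the terms of a decomposition by extra rank-one terms appears in the speedup theorems of Coppersmith and Winograd~\cite{cw82} and of Alman and Li~\cite{al26}. Finally, norms of commuting extensions are a topic of dilation theory, where the extension is usually required to be normal. For self-adjoint tuples and self-adjoint extensions the best constant is $\sqrt p$~\cite{pss18}. The anticommuting matrices in Proposition~\ref{prop:two} are a standard test case in that subject.

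\subsection{Organization of the paper}

Section~\ref{sec:background} recalls how extensions correspond to decompositions. We prove Theorem~\ref{th:main} in Section~\ref{sec:main} and study its tightness in Section~\ref{sec:tight}. Theorems~\ref{th:generic} and~\ref{th:border} are proved in Sections~\ref{sec:generic} and~\ref{sec:border}. The appendix shows on an example that the existence of an extension of a given size does not pass to the limit.

\section{Background on commuting extensions} \label{sec:background}

A decomposition $T=\sum_{i=1}^r u_i\otimes v_i\otimes w_i$ amounts to the identities
\begin{equation} \label{eq:slices}
A_k=\sum_{i=1}^r w_{ik}X_i=U^TD_kV,\qquad X_i=u_iv_i^T.
\end{equation}
Here $U,V\in M_{r,n}(K)$ have the $u_i$ and the $v_i$ as rows, and $D_k=\diag(w_{1k},\ldots,w_{rk})$. Thus $\rk(T)$ is the least number of rank-one matrices whose span contains all the slices. In particular, the $X_i$ are linearly independent when $r=\rk(T)$.

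The next proposition is implicit in~\cite{strassen83,koiran20}; see also~\cite[Lemma~14]{koiran25}. The freedom in the choice of $B$ will be important for the norm bound.

\begin{proposition} \label{prop:dictionary}
$A$ has a diagonalizable commuting extension of size $N$ if and only if there are $U,V\in M_{N,n}(K)$ and diagonal matrices $D_k$ such that
$$U^TV=I_n,\qquad U^TD_kV=A_k\quad(k=1,\ldots,p).$$
In this case, if the columns of $B$ form any basis of $\ker U^T$, then $P=(V\,|\,B)$ is invertible and the matrices $P^{-1}D_kP$ form such an extension.
\end{proposition}
\begin{proof}
Commuting diagonalizable matrices can be written $Z_k=P^{-1}D_kP$ with diagonal $D_k$. Take for $U^T$ the first $n$ rows of $P^{-1}$, and for $V$ the first $n$ columns of $P$.

Conversely, $U^TV=I_n$ gives $K^N=\Ima V\oplus\ker U^T$, so $P=(V\,|\,B)$ is invertible. Since $U^TP=(I_n\,|\,0)$, the first $n$ rows of $P^{-1}$ form $U^T$. The corner of $P^{-1}D_kP$ is therefore $U^TD_kV$.
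\end{proof}

\begin{corollary} \label{cor:upper}
Suppose that (\ref{eq:slices}) holds and that $\rk(I_n-\sum_i\lambda_iX_i)\leq t$ for some nonzero scalars $\lambda_1,\ldots,\lambda_r$. Then $s(A)\leq r+t$.
\end{corollary}
\begin{proof}
Write $I_n=\sum_{i\leq r}(\lambda_iu_i)v_i^T+\sum_{j\leq t}x_jy_j^T$. This is a factorization $I_n=U^TV$ where $U$ and $V$ have $r+t$ rows. Apply the proposition with $D_k=\diag(w_{1k}/\lambda_1,\ldots,w_{rk}/\lambda_r,0,\ldots,0)$.
\end{proof}

Our lower bounds on $s(A)$ come from a form of the classical substitution method (see e.g.~\cite{aft11}).

\begin{lemma} \label{lem:lower}
If $W$ is the span of $A_1,\ldots,A_p$, then
$$s(A)\geq\dim W+\min_{X\in W}\rk(I_n-X).$$
\end{lemma}
\begin{proof}
Let $N=s(A)$. By Proposition~\ref{prop:dictionary} there are $N$ matrices of rank at most one whose span $W'$ contains $W$ and $I_n$. At most $N-\dim W$ of them suffice to span $W'/W$. Hence $I_n$ is congruent modulo $W$ to a matrix of rank at most $N-\dim W$.
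\end{proof}

Adding zero rows and columns to an extension preserves commutativity, diagonalizability, the ASD property and all the norms $\|Z(z)\|$. We will do this freely.

\section{Arbitrary tensors: from compression spaces to commuting extensions} \label{sec:main}

In this section $K$ is an infinite field. We prove a lemma on spaces of matrices, and then the two parts of Theorem~\ref{th:main}.

\subsection{Compression spaces}

By a {\em compression space of order $t$} we mean a subspace of $M_n(K)$ of the form
\begin{equation} \label{eq:compression}
F_{\alpha,\beta}=\Big\{\sum_{a=1}^{\alpha}x_a\xi_a^T+\sum_{b=1}^{\beta}\zeta_by_b^T\ :\ \xi_a,\zeta_b\in K^n\Big\},
\end{equation}
where $\alpha+\beta=t$ and the vectors $x_a,y_b\in K^n$ are fixed. Its elements have rank at most $t$. Note that $M_n(K)$ is a compression space of order $n$.

\begin{lemma} \label{lem:compression}
Let $1\leq t\leq n$, and let $W\subseteq M_n(K)$ be a linear subspace of codimension less than $\binom{t+1}2$.
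\begin{itemize}
\item[(i)] There is a compression space $F'$ of order $t-1$ with $W+F'=M_n(K)$.
\item[(ii)] Given finitely many linear hyperplanes of $W$, there is a compression space $F$ of order $t$ such that $H+F=M_n(K)$ for each of these hyperplanes $H$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x_1,\ldots,x_n,y_1,\ldots,y_n$ be vectors whose $2n^2$ coordinates are independent indeterminates, and let $K'$ be the field that they generate over $K$. We first work over $K'$, where these vectors define spaces $F_{\alpha,\beta}$. For a subspace $H$ of $M_n(K)$, let $H'$ be its span over $K'$.

The matrices $x_iy_j^T$ form a basis of $M_n(K')$. Order the positions $(i,j)$ lexicographically. Call $(i,j)$ {\em redundant for $H$} if $x_iy_j^T$ lies in the span of $H'$ and of the earlier basis elements, that is, if
\begin{equation} \label{eq:redundant}
x_iy_j^T\in H'+F_{i-1,0}+\sum_{b<j}K'x_iy_b^T.
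\end{equation}
The number of positions that are not redundant is the codimension of $H$.

Suppose that (\ref{eq:redundant}) holds, and let $i'\geq i$, $j'\geq j$. Consider the automorphism of $K'$ over $K$ which exchanges $x_i$ with $x_{i'}$ and $y_j$ with $y_{j'}$. It preserves $H'$, and it fixes $x_a$ for $a<i$ and $y_b$ for $b<j$. Hence
$$x_{i'}y_{j'}^T\in H'+F_{i-1,0}+\sum_{b<j}K'x_{i'}y_b^T.$$
This has two consequences.
\begin{itemize}
\item[(a)] Every position $(i',j')$ with $i'\geq i$ and $j'\geq j$ is redundant for $H$.
\item[(b)] $H'+F_{i-1,j-1}=M_n(K')$. Indeed, this sum contains the basis elements with $i'\geq i$ and $j'\geq j$, and the other ones lie in $F_{i-1,j-1}$.
\end{itemize}

There are $\binom{t+1}2$ positions with $i+j\leq t+1$, so one of them is redundant for $W$. By (a) we can choose it with $i+j=t+1$. Then (b) gives $W'+F_{i-1,j-1}=M_n(K')$, and $F_{i-1,j-1}$ has order $t-1$.

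Now let $H$ be a hyperplane of $W$. We claim that $H'+F_{i,j-1}=M_n(K')$. This is clear if $i=n$. Otherwise $(i,j)$ and $(i+1,j)$ are both redundant for $W$. A position that is redundant for $H$ is redundant for $W$, so by comparing codimensions we see that exactly one position is redundant for $W$ and not for $H$. At least one of our two positions is therefore redundant for $H$. By (a), $(i+1,j)$ is redundant for $H$ in either case, and the claim follows from (b). The space $F_{i,j-1}$ has order $t$ and does not depend on $H$.

It remains to return to $K$. The space $F_{\alpha,\beta}$ is spanned by the matrices $x_ae_m^T$ and $e_my_b^T$, where $(e_m)$ is the standard basis. Each of the finitely many equalities that we need thus says that some minor of size $n^2$, a polynomial in our indeterminates, is nonzero. Since $K$ is infinite, the indeterminates can be given values in $K$ at which none of these minors vanishes.
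\end{proof}

\subsection{A one-parameter family of extensions}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $t=\tau(n,r)$ and $N=r+t$. Take a decomposition (\ref{eq:slices}) with $r=\rk(T)$ terms. Let $W$ be the span of the $X_i$, and let $H_i$ be the hyperplane of $W$ spanned by the $X_j$ with $j\neq i$. There is a compression space $F$ of order $t$ such that
$$W+F=M_n(K),\qquad H_i+F=M_n(K)\quad(i=1,\ldots,r).$$
Indeed, if $t=n$ we take $F=M_n(K)$. If $t<n$ we have $r\geq1$ and $n^2-r<\binom{t+1}2$, and we apply Lemma~\ref{lem:compression}(ii).

Consider the linear space of all $\lambda\in K^r$ such that $\sum_i\lambda_iX_i\in F$. Since $X_i\in H_i+F$, it is not contained in the hyperplane $\lambda_i=0$. A vector space over an infinite field is not a finite union of proper subspaces, so this space contains a vector $\lambda$ with no zero coordinate. Set $Y_0=-\sum_i\lambda_iX_i\in F$. Write also $I_n=\sum_i\mu_iX_i+Y_1$ with $Y_1\in F$. For all $\theta\in K$ we have
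\begin{equation} \label{eq:line}
\theta I_n=\sum_{i=1}^r(\lambda_i+\theta\mu_i)u_iv_i^T+(Y_0+\theta Y_1).
\end{equation}
By (\ref{eq:compression}), $Y_0+\theta Y_1$ is a sum of $t$ products $x_a\xi_a(\theta)^T$ or $\zeta_b(\theta)y_b^T$, where $\xi_a$ and $\zeta_b$ are affine functions of $\theta$. So (\ref{eq:line}) can be read as
$$U^TV=\theta I_n,$$
where $U,V\in M_{N,n}(K)$ are affine functions of $\theta$. Their first $r$ rows are the vectors $(\lambda_i+\theta\mu_i)u_i$ and $v_i$, respectively.

Choose $\theta\neq0$ such that all the $\lambda_i+\theta\mu_i$ are nonzero. This excludes only finitely many values. Let
$$D_k=\diag\Big(\frac{w_{1k}}{\lambda_1+\theta\mu_1},\ldots,\frac{w_{rk}}{\lambda_r+\theta\mu_r},0,\ldots,0\Big).$$
Then $U^TD_kV=A_k$. We conclude by applying Proposition~\ref{prop:dictionary} to the matrices $\theta^{-1}U$, $V$ and $\theta D_k$.
\end{proof}

\subsection{Keeping the norms small}

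\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
We keep the above notation and take $\theta=\eta^2$, where $\eta>0$ is small. The constants in the $O(\cdot)$ notation may depend on the choices made in the previous proof, but not on $\eta$, on $z$ or on the vector $\xi$ below.

The matrices $U$ and $V$ remain bounded as $\eta\to0$. The numbers $\sum_kw_{ik}z_k$ are the coordinates of $A(z)$ in the basis $(X_i)$ of $W$, and $\lambda_i+\theta\mu_i$ tends to $\lambda_i\neq0$. Hence
$$\|D(z)\|=O(\|A(z)\|).$$

Let $L=\theta^{-1}U^T$, so that $LV=I_n$. Our extension is $Z(z)=\theta P^{-1}D(z)P$ with $P=(V\,|\,B)$, and we are free to choose the basis $B$ of $\ker L$. Define a norm $\nu$ on $K^N$ by
$$\nu(\xi)^2=\min\{\|a\|^2+\eta^{-2}\|b\|^2\ :\ a\in K^n,\ b\in K^N,\ \xi=Va+b\}.$$
It is a quotient of an inner product norm on $K^n\oplus K^N$, so it comes from an inner product. We take for $B$ a basis of $\ker L$ that is orthonormal for $\nu$. Every $\xi\in K^N$ is the sum of $VL\xi$ and of $\xi-VL\xi\in\ker L$. Consequently
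\begin{equation} \label{eq:norm}
\|P^{-1}\xi\|^2=\|L\xi\|^2+\nu(\xi-VL\xi)^2.
\end{equation}

To bound $\|Z(z)\|$, we take $\xi$ with $\|P^{-1}\xi\|=1$, set $\xi'=\theta D(z)\xi$, and bound $\|P^{-1}\xi'\|$. By (\ref{eq:norm}) we can write $\xi-VL\xi=Va+b$ with $\|L\xi\|^2+\|a\|^2+\eta^{-2}\|b\|^2=1$. Setting $y=L\xi+a$, we get
$$\xi=Vy+b,\qquad\|y\|\leq\sqrt2,\qquad\|b\|\leq\eta.$$
In particular $\|\xi\|=O(1)$, and so $\|\xi'\|=O(\eta^2)\|A(z)\|$. Moreover
$$L\xi'=U^TD(z)\xi=A(z)y+U^TD(z)b,$$
which gives $\|L\xi'\|\leq(\sqrt2+O(\eta))\|A(z)\|$. Finally, we use the representation $\xi'-VL\xi'=V(-L\xi')+\xi'$ in the definition of $\nu$. Together with (\ref{eq:norm}) it yields
$$\|P^{-1}\xi'\|^2\leq2\|L\xi'\|^2+\eta^{-2}\|\xi'\|^2\leq(4+O(\eta))\|A(z)\|^2.$$
The result follows for $\eta$ small enough.
\end{proof}

\section{Tightness of the bounds} \label{sec:tight}

\subsection{The size}

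We first show that the upper bound of Theorem~\ref{th:koiran} can only be attained by very special tuples.

\begin{proposition} \label{prop:det}
Let $K$ be infinite and $r=\rk(T)$. If $r>\binom n2$, or if some matrix $A(z)$ is not nilpotent, then $s(A)\leq r+n-1$.
\end{proposition}
\begin{proof}
Take a decomposition (\ref{eq:slices}) with $r$ terms and let $f(\lambda)=\det(I_n-\sum_i\lambda_iX_i)$. We have $f(0)=1$, and $f$ is not constant. Indeed, if $r>\binom n2$ then Lemma~\ref{lem:compression}(i), applied to the span of the $X_i$ with $t=n$, shows that $f$ has a zero. If $A(z)$ is not nilpotent, the polynomial $\sigma\mapsto\det(I_n-\sigma A(z))$ is not constant, and it is the restriction of $f$ to a line.

Since the $X_i$ have rank one, $f$ has degree at most one in each variable. After renumbering, $f=g+\lambda_1h$ where $g,h\in K[\lambda_2,\ldots,\lambda_r]$ and $h\neq0$. Also $g\neq0$, because $g(0)=1$. Choose nonzero values of $\lambda_2,\ldots,\lambda_r$ at which $gh$ does not vanish, and set $\lambda_1=-g/h$. This is a zero of $f$ with no zero coordinate, so Corollary~\ref{cor:upper} applies with $t=n-1$.
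\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
The upper bounds are given by Theorem~\ref{th:main} and Proposition~\ref{prop:det}. For the lower bounds, let $\kappa\leq n$ be the largest integer with $\binom{\kappa+1}2\leq n^2-r$. In the three cases of the theorem, $\kappa$ equals $n$, $n-1$ and $\tau(n,r)-1$.

Choose $r$ positions $(i,j)$ outside the triangle $1\leq j\leq i\leq\kappa$, and let $A$ consist of the corresponding matrices $e_ie_j^T$ (of the zero matrix if $r=0$). These matrices are independent and of rank one, so $\rk(T)=r$. For $X$ in their span, the top-left block of size $\kappa$ of $I_n-X$ is upper triangular with unit diagonal. Hence $\rk(I_n-X)\geq\kappa$, and $s(A)\geq r+\kappa$ by Lemma~\ref{lem:lower}.
\end{proof}

\subsection{The norm}

We use an inequality of Kittaneh~\cite{kittaneh03}: for any complex square matrix $X$ and any unit vector $\xi$,
\begin{equation} \label{eq:kittaneh}
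|\xi^*X\xi|\leq\tfrac12\big(\|X\|+\|X^2\|^{1/2}\big).
\end{equation}

\begin{proposition} \label{prop:two}
For every $p$ there are real matrices $A_1,\ldots,A_p$ of size $n=2^p$ and norm 1 such that every complex commuting extension, of any size, satisfies $\max_k\|Z_k\|\geq2/(1+p^{-1/2})$.
\end{proposition}
\begin{proof}
Consider the Kronecker products
$$A_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(p-k)}.$$
They are symmetric, they satisfy $A_k^2=I_n$, and $A_kA_l=-A_lA_k$ for $k\neq l$. Let $Z$ be a commuting extension, $C=\max_k\|Z_k\|$ and $X=\sum_kA_k\otimes Z_k$. The cross terms in $X^2$ cancel, so $X^2=I_n\otimes\sum_kZ_k^2$. Thus $\|X\|\leq pC$ and $\|X^2\|\leq pC^2$. For the unit vector $\xi=n^{-1/2}\sum_{j\leq n}e_j\otimes e_j$ we have
$$\xi^*X\xi=\frac1n\sum_k\sum_{i,j\leq n}(A_k)_{ij}(Z_k)_{ij}=\frac1n\sum_k\operatorname{tr}(A_k^TA_k)=p.$$
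Now (\ref{eq:kittaneh}) gives $2p\leq(p+\sqrt p)\,C$.
\end{proof}

\section{Generic tensors: from one decomposition to almost all} \label{sec:generic}

From now on $K=\cc$. We use two standard facts: a projection of a constructible set is constructible (Chevalley's theorem), and a Zariski dense constructible subset of $\cc^m$ contains a nonempty Zariski open set. The following lemma will be applied with $M=I_n$ in this section, and with $M=0$ in the next one.

\begin{lemma} \label{lem:generic}
Let $M\in M_n(\cc)$ and $0\leq q\leq n$. Suppose that $U_0,V_0\in M_{r,n}(\cc)$ have the following properties.
\begin{itemize}
\item[(i)] $M-U_0^TV_0=\begin{pmatrix}0_q&0\\0&G\end{pmatrix}$ with $G$ invertible.
\item[(ii)] The matrices $\bar u_i\bar v_i^T$ span $M_q(\cc)$, where $\bar u_i$ and $\bar v_i$ consist of the first $q$ entries of the $i$-th rows of $U_0$ and $V_0$.
\end{itemize}
Then for all $(U,V)$ in a nonempty Zariski open subset of $M_{r,n}(\cc)^2$, there is an invertible diagonal matrix $\Lambda$ with $\rk(M-U^T\Lambda V)\leq n-q$.
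\end{lemma}
\begin{proof}
Let $\Lambda=\diag(\lambda_1,\ldots,\lambda_r)$ and cut $Y=M-U^T\Lambda V$ into blocks as in (i). Near the point $(U_0,V_0,I_r)$ the block $Y_{22}$ is invertible, and $\rk Y=n-q$ if and only if the Schur complement
$$\Phi(U,V,\Lambda)=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}$$
vanishes. At this point $Y_{11}$, $Y_{12}$ and $Y_{21}$ are zero, so $\Phi=0$ and $\partial\Phi/\partial\lambda_i=-\bar u_i\bar v_i^T$. By (ii), the differential of $\Phi$ with respect to $\Lambda$ is onto. The implicit function theorem provides, for every $(U,V)$ close to $(U_0,V_0)$, a solution $\Lambda$ close to $I_r$, which is therefore invertible.

The set of pairs $(U,V)$ for which a suitable $\Lambda$ exists is constructible. We have shown that it contains a Euclidean ball, so it is Zariski dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Let $q=\lfloor\sqrt r\rfloor$, and let $C=(c_{ab})$ be an invertible matrix of size $q$ with no zero entry. Consider the $q^2$ pairs
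$$(\bar u,\bar v)=(c_{ab}C^{-1}e_a,\ e_b),\qquad1\leq a,b\leq q.$$
The products $\bar u\bar v^T$ span $M_q(\cc)$, and their sum is $C^{-1}C=I_q$. Pad these vectors with zeros to length $n$, and add $r-q^2$ pairs of zero vectors. We obtain the rows of two matrices $U_0,V_0$ which satisfy the hypotheses of Lemma~\ref{lem:generic} with $M=I_n$. The upper bound follows from that lemma and Corollary~\ref{cor:upper}.

For the lower bound, let $\mathcal C$ be the constructible set of pairs $(U,V)$ such that $\rk(I_n-U^T\Lambda V)<n-q$ for some diagonal matrix $\Lambda$, invertible or not. We claim that $\mathcal C$ is not Zariski dense. It is empty if $q=n$, so let $q<n$ and suppose that it is dense. Fix a pair $(U,V)$ in its interior. For all $G$ close to $I_n$ we then have $(U(G^{-1})^T,V)\in\mathcal C$. This means that $G$ is the sum of a matrix $U^T\Lambda V$ and of a matrix of rank at most $n-q-1$. These sums form a set of dimension at most
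$$r+n^2-(q+1)^2<n^2,$$
a contradiction.

We now shrink the open set of the first paragraph so that it avoids $\mathcal C$, and so that the $u_iv_i^T$ are linearly independent. The latter is possible since $r\leq n^2$. If the $w_i$ are linearly independent, the slices span the same $r$-dimensional space as the $u_iv_i^T$. Hence $\rk(T)=r$, and $s(A)\geq r+n-q$ by Lemma~\ref{lem:lower}.
\end{proof}

\section{Border rank: from generic decompositions to an explicit extension} \label{sec:border}

The ASD tuples of a given size form a closed set, which is invariant under simultaneous similarity. The next lemma is a counterpart of Proposition~\ref{prop:dictionary} in which $U^TV$ is zero rather than the identity.

\begin{lemma} \label{lem:zero}
Let $U,V\in M_{N,n}(\cc)$ be of rank $n$, with $U^TV=0$. Let $A_k=U^TD_kV$ where the $D_k$ are diagonal. Then $N\geq2n$ and $E^{(N)}(A)$ is ASD.
\end{lemma}
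\begin{proof}
We have $\Ima V\subseteq\ker U^T$, and these spaces have dimensions $n$ and $N-n$. Choose $V_1$ so that the columns of $(V\,|\,V_1)$ form a basis of $\ker U^T$, and $V_2$ so that $U^TV_2=I_n$. Then $P=(V\,|\,V_1\,|\,V_2)$ is invertible and $U^TP=(0\,|\,0\,|\,I_n)$. So the last $n$ rows of $P^{-1}$ form $U^T$, and the block $(3,1)$ of $P^{-1}D_kP$ is $A_k$.

For $\eta\neq0$, let $\Delta=\diag(\eta^2I_n,\eta I_{N-2n},I_n)$. The matrices $\eta^2\Delta P^{-1}D_kP\Delta^{-1}$ commute and are diagonalizable. They are obtained from $P^{-1}D_kP$ by multiplying the block $(i,j)$ by $\eta^{2+j-i}$. As $\eta\to0$, only the block $(3,1)$ survives. The limit tuple is similar to (\ref{eq:explicit}), by a permutation of the blocks and the identity
$$\begin{pmatrix}I_n&I_n\\0&I_n\end{pmatrix}\begin{pmatrix}0&0\\A_k&0\end{pmatrix}\begin{pmatrix}I_n&I_n\\0&I_n\end{pmatrix}^{-1}=\begin{pmatrix}A_k&-A_k\\A_k&-A_k\end{pmatrix}.\qedhere$$
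\end{proof}

\begin{lemma} \label{lem:relation}
Let $0\leq q\leq n$ and $r\geq\max(n+q,q^2+1)$. For all $(U,V)$ in a nonempty Zariski open subset of $M_{r,n}(\cc)^2$, there is an invertible diagonal matrix $\Lambda$ with $\rk(U^T\Lambda V)\leq n-q$.
\end{lemma}
\begin{proof}
We may assume that $q\geq1$. Let $\mathbf 1\in\cc^q$ be the all-ones vector. Define $\bar U,\bar V\in M_{r,q}(\cc)$ by listing their pairs of rows: the $q^2$ pairs $(e_a,e_b)$, the pair $(-\mathbf 1,\mathbf 1)$, and $r-q^2-1$ pairs of zero vectors. Then $\bar U^T\bar V=0$, and the corresponding products $\bar u_i\bar v_i^T$ span $M_q(\cc)$.

The subspaces $\ker\bar V^T$ and $\ker\bar U^T$ have codimension $q$ in $\cc^r$. The bilinear form $(\xi,\zeta)\mapsto\xi^T\zeta$ therefore has rank at least $r-2q\geq n-q$ on their product. So there are $U',V'\in M_{r,n-q}(\cc)$ such that
$$U'^T\bar V=0,\qquad\bar U^TV'=0,\qquad U'^TV'=I_{n-q}.$$
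Lemma~\ref{lem:generic} applies with $M=0$, $U_0=(\bar U\,|\,U')$ and $V_0=(\bar V\,|\,V')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:border}]
(i) Let $A^{(m)}$ be tuples converging to $A$ whose tensors have rank at most $\rho$. By Theorem~\ref{th:main} with $\varepsilon=1$ and padding, $A^{(m)}$ has a diagonalizable commuting extension $Z^{(m)}$ of size $\rho+n$ with $\|Z_k^{(m)}\|\leq3\|A_k^{(m)}\|$. A subsequence of this bounded sequence converges, and its limit is an ASD extension of $A$.

Conversely, if $A$ has an ASD extension of size $N$, then $A$ is a limit of tuples that have a diagonalizable commuting extension of size $N$. Their tensors have rank at most $N$ by Proposition~\ref{prop:dictionary}, so $\rho\leq N$.

(ii) If $\rho\leq n$, set $r=n$ and $q=0$. Otherwise set $r=\rho$ and $q=\min(\rho-n,\lfloor\sqrt{\rho-1}\rfloor)$; note that $q<n$ since $\rho\leq n^2$. In both cases $r$ and $q$ satisfy the hypotheses of Lemma~\ref{lem:relation}, and
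$$r+n-q=\max(2n,\ \rho+n-\lfloor\sqrt{\rho-1}\rfloor).$$
By padding, it is enough to treat $N=r+n-q$.

Let $\mathcal O$ be the open set of Lemma~\ref{lem:relation}, shrunk so that $U$ and $V$ have rank $n$. Suppose first that $A_k=U^TD_kV$ with $(U,V)\in\mathcal O$ and $D_k$ diagonal. With $\Lambda$ as in that lemma, write $-U^T\Lambda V=U_1^TV_1$ where $U_1,V_1\in M_{n-q,n}(\cc)$. The matrices
$$\hat U=\begin{pmatrix}\Lambda U\\U_1\end{pmatrix},\qquad\hat V=\begin{pmatrix}V\\V_1\end{pmatrix},\qquad\hat D_k=\begin{pmatrix}\Lambda^{-1}D_k&0\\0&0\end{pmatrix}$$
have $N$ rows and satisfy $\hat U^T\hat V=0$ and $\hat U^T\hat D_k\hat V=A_k$. Since $\hat U$ and $\hat V$ have rank $n$, the tuple $E^{(N)}(A)$ is ASD by Lemma~\ref{lem:zero}.

The set $\mathcal O$ is dense in the Euclidean topology. Hence every tuple whose tensor has border rank at most $r$ is a limit of tuples of the above form. The result follows because $A\mapsto E^{(N)}(A)$ is continuous and the ASD tuples form a closed set.
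\end{proof}

\appendix

\section*{Appendix: Extensions can be lost in the limit}

The proof of Theorem~\ref{th:border}(i) uses the norm bound to extract a convergent subsequence. The following example shows that extensions of a given size cannot always be kept bounded. Let $n=3$, let $\mathbf 1\in\cc^3$ be the all-ones vector, and set
$$A_1=e_1e_1^T,\qquad A_2=e_2e_2^T,\qquad A_3=\mathbf 1\mathbf 1^T.$$
For small $\delta\neq0$, let $G=(I_3+\delta A_3)^{-1}$. We have $I_3=\sum_{i=1}^3Ge_ie_i^T+\delta GA_3$. By Corollary~\ref{cor:upper} with $t=0$, the tuple $(GA_1,GA_2,GA_3)$ has a diagonalizable commuting extension of size~4. It tends to $A$ as $\delta\to0$.

However, $A$ has no commuting extension of size 4. Suppose that it has one, with off-diagonal blocks $b_k$ and $c_k^T$. As in Strassen's argument, comparing the corners of $Z_kZ_l$ and $Z_lZ_k$ gives
$$A_kA_l-A_lA_k=b_lc_k^T-b_kc_l^T.$$
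For $k\in\{1,2\}$ and $l=3$, the left-hand side is $e_k\mathbf 1^T-\mathbf 1e_k^T$, which has rank~2. Hence $c_k\neq0$, and $(b_k,b_3)$ is a basis of the plane spanned by $e_k$ and $\mathbf 1$. These two planes are distinct, so $b_1$ and $b_2$ are linearly independent. But $A_1$ and $A_2$ commute, so $b_2c_1^T=b_1c_2^T$. This forces $c_1=c_2=0$, a contradiction.

{\small
\begin{thebibliography}{99}

\bibitem{aft11} B.~Alexeev, M.~Forbes and J.~Tsimerman. Tensor rank: some lower and upper bounds. {\em Proc. 26th IEEE Conference on Computational Complexity}, 2011.

\bibitem{al26} J.~Alman and B.~Li. Asymptotic rank speedup theorems, revisited. arXiv:2605.21738, 2026.

\bibitem{cw82} D.~Coppersmith and S.~Winograd. On the asymptotic complexity of matrix multiplication. {\em SIAM J. Comput.} 11, 1982.

\bibitem{degani05} I.~Degani, J.~Schiff and D.~Tannor. Commuting extensions and cubature formulae. {\em Numer. Math.} 101, 2005.

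\bibitem{eisenbud95} D.~Eisenbud. {\em Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{gko26} S.~Ganesh, P.~Koiran and R.~Oliveira. Polynomial bounds on degeneration order from commutativity properties of tensor slices. arXiv:2608.10179, 2026.

\bibitem{jj26} J.~Jagie{\l}{\l}a and J.~Jelisiejew. Unrestrictions and concise secant varieties. arXiv:2604.24879, 2026.

\bibitem{kittaneh03} F.~Kittaneh. A numerical radius inequality and an estimate for the numerical radius of the Frobenius companion matrix. {\em Studia Math.} 158:11--17, 2003.

\bibitem{koiran20} P.~Koiran. On tensor rank and commuting matrices. arXiv:2006.02374, 2020.

\bibitem{koiran24} P.~Koiran. On the uniqueness and computation of commuting extensions. arXiv:2401.01302, 2024.

\bibitem{koiran25} P.~Koiran. An efficient uniqueness theorem for overcomplete tensor decomposition. arXiv:2404.07801 (updated version of a SODA 2025 paper).

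\bibitem{meshulam89} R.~Meshulam. On two extremal matrix problems. {\em Linear Algebra Appl.} 114/115:261--271, 1989.

\bibitem{pss18} B.~Passer, O.~Shalit and B.~Solel. Minimal and maximal matrix convex sets. {\em J. Funct. Anal.} 274, 2018.

\bibitem{pazzis11} C.~de Seguins Pazzis. On the matrices of given rank in a large subspace. {\em Linear Algebra Appl.} 435, 2011.

\bibitem{strassen83} V.~Strassen. Rank and optimal computation of generic tensors. {\em Linear Algebra Appl.} 52/53:645--685, 1983.

\end{thebibliography}
}

\end{document}
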